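\documentclass[12pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cst}{\mathsf{c}_{\mathrm{st}}}
\newcommand{\cin}{\mathsf{c}_{\mathrm{in}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
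\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Manifold turnpikes and the minimal energy supply\\ of subsonic gas networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The barotropic Euler equations with quadratic friction on a finite network of horizontal pipes are considered. Starting from rest, prescribed masses have to pass the ports in time $T$ with minimal energy supply. All entropy solutions in a compact subsonic set without vacuum are admitted, with relaxed values at the nodes. For large $T$, it is shown that optimal solutions exist, that they lose energy of exact order $T^{-2}$, and that their mean distance to the manifold of rest states has exact order $T^{-1}$. Without cycles, they converge to a geodesic determined by the stationary pipe model. With cycles, that model gives the sharp constant if and only if the geodesic has no circulation. For small deliveries that change the mass in each component, the sharp constant is found on every network, from a model with inertia. On a ring of three pipes with constrained inputs, both models fail and optimal flows oscillate.
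\end{abstract}

\section{Introduction}

On long time horizons, optimal trajectories tend to stay near a set that does not depend on the horizon. This is the \emph{turnpike phenomenon}~\cite{TZ}, and the set may be a whole manifold~\cite{FFO}. For port-Hamiltonian systems under minimal energy supply, one expects it to consist of states without dissipation. This is known for linear systems in finite~\cite{SPF,FMP} and infinite dimensions~\cite{PSF}, and for finite-dimensional thermodynamic systems~\cite{MPS}. Karsai~\cite{Kar} treats finite-dimensional nonlinear descriptor systems. His result assumes reachability, the existence of optimal controls, and that optimal trajectories stay in a neighborhood of the manifold. He names three open topics: existence, exponential turnpikes, and gas networks.

We take up the last topic, and answer the first two questions for it. The model is the quasilinear Euler system with quadratic friction. The gas starts at rest, the total mass through each port is prescribed, and the final state is otherwise free. Density and velocity are subject to bounds that exclude vacuum and sonic flow. Within these bounds, competitors may have shocks and arbitrary amplitude. We call the supplied energy minus the reversible work of compression the \emph{loss}, and write $\LL_T$ for its minimum. The results are as follows.
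\begin{itemize}
\item On every network, optimal solutions with relaxed node values exist for large $T$, and $\LL_T$ has exact order $T^{-2}$. Their mean distance to the manifold of rest states has exact order $T^{-1}$, and the turnpike is not exponential (Theorem~\ref{thm:turnpike}). No controllability is assumed.
\item Without cycles, $T^2\LL_T$ converges to the constant predicted by the stationary pipe model, and optimal solutions converge to a Finsler geodesic. With cycles, the prediction is correct exactly when the geodesic has no circulation (Theorem~\ref{thm:geodesic}). On a connected network with one port and a cycle, it is wrong for almost all friction coefficients.
\item For small deliveries that change the mass in each component, $T^2\LL_T$ converges on every network. The limit is the value of a finite-dimensional problem that retains the inertia of the circulating gas (Theorem~\ref{thm:small}).
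\item On a ring whose port flows are kept in fixed ratios, sound waves lower the loss below this value. Optimal flows then oscillate, however long the horizon is (Theorem~\ref{thm:sound}).
\end{itemize}
The effects of cycles come from a coincidence of scales. At velocity $1/T$, inertia and quadratic friction both have size $T^{-2}$, and so does the mean friction force of a sound wave of amplitude $1/T$. We do not decide whether $T^2\LL_T$ converges for all data.

Turnpikes at steady states of gas flow were studied by Gugat and Hante~\cite{GH} and by Gugat, Herty, Schuster and Zhou~\cite{GHSZ}. We know of no earlier turnpike theorem under minimal energy supply for a quasilinear hyperbolic system. The port-Hamiltonian formulation is that of Egger and Giesselmann~\cite{EG}, with the coupling conditions of~\cite{Rei}. That slow optimal processes follow geodesics at a constant dissipation rate is the principle of thermodynamic length~\cite{SB}; see~\cite{SS} for graphs. Our geodesics minimize an action of $3$-Wasserstein type, which was linked to the friction-dominated gas model in~\cite{FBP}.

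Section~\ref{sec:setting} introduces the problem and Section~\ref{sec:slow} the two limit models. Section~\ref{sec:dissip} proves manifold dissipativity for entropy solutions, and Section~\ref{sec:long} constructs competitors. The main theorems follow in Section~\ref{sec:main}, and examples in Section~\ref{sec:examples}.

\subsubsection*{Notation}
We set $f(v):=|v|v$. The Euclidean norm and the Lebesgue measure are denoted by $|\cdot|$, while $\norm{\cdot}$ and $\dist$ refer to $L^2$ on the network. Positive constants $c,C$ may change from line to line and never depend on $T$. We write $X\lesssim Y$ for $X\le CY$.

\section{Preliminaries and problem setting}\label{sec:setting}

Let $G$ be a finite graph without isolated nodes, with components $G_1,\dots,G_r$. Each edge $e$ is a pipe $(0,\ell_e)$ joining two distinct nodes, with cross section $a_e>0$ and friction coefficient $\gamma_e>0$. For a function $\varphi$ on the pipes and a node $\nu$, put
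\[
\int_G\varphi:=\sum_e a_e\int_0^{\ell_e}\varphi_e\dd x,\qquad
N_\nu\varphi:=\sum_{e\text{ starts at }\nu}a_e\varphi_e(0)-\sum_{e\text{ ends at }\nu}a_e\varphi_e(\ell_e),
\]
and $|G_i|:=\int_{G_i}1$. Thus $\int_G\varphi_x=-\sum_\nu N_\nu\varphi$.

The state $U=(\rho,v)$ consists of density and velocity. Given a pressure law $p$, let $P''=p'/\rho$ and
\[
H(U):=\tfrac12\rho v^2+P(\rho),\qquad (h,m):=\nabla H(U)=\big(\tfrac12v^2+P'(\rho),\,\rho v\big).
\]
The Hamiltonian is $\HH(U):=\int_GH(U)$. With a set $\PP$ of nodes, called ports, the system reads
\begin{equation}\label{eq:ph}
\begin{gathered}
\rho_t+m_x=0,\qquad v_t+h_x=-\gamma f(v),\\
h\text{ is continuous at all nodes},\qquad N_\nu m=0\ \text{ for }\nu\notin\PP,\\
u_\nu=N_\nu m,\qquad y_\nu=h(\nu)\ \text{ for }\nu\in\PP.
\end{gathered}\tag{pH}
\end{equation}
The rest states form the $r$-dimensional manifold
\[
\MM:=\{(\rho,0)\mid \rho>0\text{ is constant on each }G_i\}.
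\]
Fix $(\rho_0,0)\in\MM$. After masses $q\in\RR^\PP$ have entered, the mean density on $G_i$ is
\[
\rho_q:=\rho_0+|G_i|^{-1}\sum_{\nu\in\PP\cap G_i}q_\nu .
\]

\begin{assumption}\label{as}
The following hold throughout.
\begin{enumerate}[({A}1)]
\item The function $p$ is smooth, with $p'>0$ and $\rho p''+2p'>0$.
\item States are restricted to $K:=[\rho_-,\rho_+]\times[-v_+,v_+]$, where $\rho_->0$, $v_+>0$ and $v_+^2<\min_{[\rho_-,\rho_+]}p'$.
\item Inputs are restricted to a closed convex cone $\UU\subseteq\RR^\PP$. The delivery $Q\in\UU$ is nonzero, and $\rho_0,\rho_Q$ take values in $(\rho_-,\rho_+)$.
\end{enumerate}
\end{assumption}

Isothermal and polytropic gases satisfy (A1). The cone may be all of $\RR^\PP$. It can also describe one-way ports, or a compressor between two ports through $u_\nu+u_{\nu'}=0$. The set $K$ is convex both in the variables $(\rho,v)$ and in $(\rho,m)$, and $H$ is uniformly convex on it in both.

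An \emph{entropy pair} consists of $\eta,\psi\in C^2(K)$ with $\mathrm{d}\psi=\eta_\rho\dd m+\eta_v\dd h$. It is called convex if $\eta$ is convex as a function of $(\rho,m)$. Four entropy pairs are
\[
(\rho,m),\qquad (m,\rho v^2+p),\qquad (v,h),\qquad (H,hm).
\]
Bounded solutions are not assumed to have strong traces, so we describe node values by probability measures, in the spirit of~\cite{DL}. A \emph{test function} is Lipschitz on each $[0,T]\times[0,\ell_e]$, with no condition at the nodes.

\begin{definition}[trajectory]\label{def:traj}
A trajectory consists of a measurable $U:[0,T]\times G\to K$, with $(\rho,m)$ weakly continuous in time, and of probability measures at each node $\nu$ that depend measurably on $t$. These measures live on the tuples in $K^{\deg\nu}$ that have a common value of $h$ and, if $\nu\notin\PP$, satisfy $N_\nu m=0$. Writing $\avg{\cdot}$ for their mean, we require that
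\begin{equation}\label{eq:entropy}
\mu_\eta(\varphi):=\int_0^T\!\Big(\int_G\big(\eta\varphi_t+\psi\varphi_x-\gamma f(v)\eta_v\varphi\big)+\sum_\nu\avg{N_\nu(\psi\varphi)}\Big)\dd t-\Big[\int_G\eta\varphi\Big]_0^T
\end{equation}
is nonnegative for all convex entropy pairs and all test functions $\varphi\ge0$. The input is $u_\nu:=\avg{N_\nu m}$.
\end{definition}

Lipschitz solutions and entropy solutions of bounded variation with values in $K$ are trajectories, with Dirac measures at the nodes. For any trajectory, $\mu:=\mu_H$ is a nonnegative measure, the energy lost in shocks. For every entropy $\eta$, the functions $CH\pm\eta$ are convex for large $C$. Hence
\begin{equation}\label{eq:defect}
\mu_\rho=\mu_m=0,\qquad |\mu_\eta|\le C_\eta\,\mu .
\end{equation}
The supplied energy $C_T:=\int_0^T\sum_{\nu\in\PP}\avg{hN_\nu m}\dd t$ equals $\int_0^Ty^{\mathsf T}u\dd t$ for Dirac measures. Taking $\varphi=1$ gives the energy balance
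\begin{equation}\label{eq:balance}
C_T=\HH(U(T))-\HH(U(0))+D([0,T]),\qquad D(I):=\int_I\int_G\gamma\rho|v|^3+\mu(I\times G).
\end{equation}
We study the problem
\begin{equation}\label{eq:ocp}
\min C_T\quad\text{subject to}\quad U(0)=(\rho_0,0),\quad u(t)\in\UU,\quad \int_0^Tu\dd t=Q.\tag{$\mathrm{OCP}_T$}
\end{equation}
An admissible trajectory ends with mean density $\rho_Q$. Its \emph{loss} is therefore
\begin{equation}\label{eq:loss}
\begin{aligned}
\LL(U)&:=C_T-\HH(\rho_Q,0)+\HH(\rho_0,0)\\
&=D([0,T])+\int_G\Big(\tfrac12\rho v^2+P(\rho)-P(\rho_Q)-P'(\rho_Q)(\rho-\rho_Q)\Big)\Big|_{t=T}.
\end{aligned}
\end{equation}
The last integral is comparable to $\dist(U(T),\MM)^2$. We write $\LL_T$ for the infimum of $\LL$.

\begin{proposition}[existence]\label{prop:exist}
If \eqref{eq:ocp} has an admissible trajectory, it has an optimal one.
\end{proposition}
\begin{proof}
We use DiPerna's theorem~\cite{DiP}. Consider a strictly hyperbolic, genuinely nonlinear system of two conservation laws whose Riemann invariants map the state space diffeomorphically onto $\RR^2$. If functions $U^n$ take values in a compact set and $\eta(U^n)_t+\psi(U^n)_x$ is precompact in $H^{-1}_{\mathrm{loc}}$ for each entropy pair, then a subsequence converges almost everywhere. By (A1), $\rho\sqrt{p'}$ has positive derivative. Changing $p$ outside $[\rho_-,\rho_+]$ so that this function is proportional to $\rho$ near $0$ and near $\infty$, we may apply the theorem to our system.

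Take a minimizing sequence. Its measures $\mu$ are bounded by \eqref{eq:balance}. By \eqref{eq:defect}, each $\eta(U^n)_t+\psi(U^n)_x$ is bounded as a measure. It is also bounded in $W^{-1,\infty}$, so it is precompact in $H^{-1}_{\mathrm{loc}}$ by Murat's lemma~\cite{Mur}. Thus a subsequence converges almost everywhere. The equations for $\rho$ and $m$ give weak equicontinuity in time, so we may assume that $(\rho^n,m^n)(t)$ converges weakly for each $t$. We may also assume that the node measures converge weakly-$*$. For convex $\eta$ and $\varphi\ge0$, the integral $\int_G\eta\varphi$ at time $T$ is weakly lower semicontinuous. All other terms of \eqref{eq:entropy}, the cost and the constraints pass to the limit.
\end{proof}

\section{Slow motions along the manifold of rest states}\label{sec:slow}

For $\xi\in\RR^\PP$, let $\JJ(\xi)$ be the set of mass fluxes $j$ that have inflow $\xi$ and keep the density uniform:
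\[
N_\nu j=\xi_\nu\ \ (\nu\in\PP),\qquad N_\nu j=0\ \ (\nu\notin\PP),\qquad j_x=-|G_i|^{-1}\sum_{\nu\in\PP\cap G_i}\xi_\nu\ \text{ on }G_i.
\]
This is a nonempty affine space over the cycle space $\ZZ:=\JJ(0)$, which is trivial exactly when $G$ has no cycle. Let $\Pi$ be the $L^2$-orthogonal projection onto $\ZZ$, and let $j^\xi$ be the element of $\JJ(\xi)$ with $\Pi j^\xi=0$. The map $\xi\mapsto j^\xi$ is linear and injective.

\begin{definition}[slow motions]
A \emph{path} is a function $q\in W^{1,3}(0,1;\RR^\PP)$ with $q(0)=0$, $q(1)=Q$, $q'\in\UU$ and $\rho_-\le\rho_q\le\rho_+$. It is \emph{regular} if it is smooth, $q'$ has compact support in $(0,1)$, and both inequalities are strict. A \emph{slow motion} $(q,V)$ is a path together with a velocity
\[
V=j^{q'}/\rho_q+\Gamma,\qquad \Gamma\in L^3(0,1;\ZZ).
\]
We call $\Gamma=\Pi V$ its \emph{circulation}. The motion is \emph{inertial} if
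\begin{equation}\label{eq:kelvin}
\Gamma'=-\Pi(\gamma f(V)),\qquad\Gamma(0)=0.
\end{equation}
\end{definition}

We define two costs, the second for continuous $\Gamma$,
\[
\Act(q,V):=\int_0^1\!\int_G\gamma\rho_q|V|^3\dd s,\qquad \EE(q,V):=\Act(q,V)+\frac12\int_G\rho_Q\Gamma(1)^2,
\]
and two constants,
\[
\cst:=\inf_{\text{slow motions}}\Act,\qquad \cin:=\inf_{\text{inertial motions}}\EE .
\]
Both are independent of the pressure law. The first is the cube of the least length of a path in the Finsler norm $\xi\mapsto\min_{j\in\JJ(\xi)}(\int_G\gamma|j|^3\rho_q^{-2})^{1/3}$.

\begin{lemma}\label{lem:slow}
\begin{enumerate}[(i)]
\item Exactly one slow motion $(q^*,V^*)$, the \emph{geodesic}, attains $\cst$. For almost every $s$, it satisfies $\Pi(\gamma f(V^*))=0$ and $\int_G\gamma\rho_{q^*}|V^*|^3=\cst>0$.
\item Each path carries exactly one inertial motion, and $\norm{\Gamma(s)}\lesssim\int_0^s|q'|^2$. The infimum $\cin$ is unchanged if only regular paths are used.
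\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the variables $q$ and $j=\rho_qV$, the constraints and the integrand $\gamma|j|^3/\rho_q^2$ are convex, and $\Act$ controls $\int|q'|^3$. So a minimizer exists, and $\cst>0$ since $Q\ne0$. The function $|j|^3/\rho^2$ is affine only along rays through the origin, so two minimizers have the same $V$. Then $\partial_s\rho_q=-\rho_qV_x$ determines $\rho_q$, hence $j$ and $q$. Varying $\Gamma$ gives the first identity. The second follows from reparametrization by arc length and H\"older's inequality.

(ii) The right-hand side of \eqref{eq:kelvin} is locally Lipschitz in $\Gamma$ with an integrable constant. As $f$ is increasing, $\frac{\mathrm d}{\mathrm ds}\norm\Gamma\le\norm{\gamma f(j^{q'}/\rho_q)}\lesssim|q'|^2$. This gives existence, uniqueness and the bound. By Gronwall's lemma, $\EE$ is continuous with respect to $q\in W^{1,3}$. To approximate a path by regular ones, replace it by $(1-\kappa)q+\kappa sQ$, compress it to $[\kappa,1-\kappa]$, and mollify.
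\end{proof}

The identity $\Pi(\gamma f(V^*))=0$ says that the friction losses around each cycle add up to zero. This is the loop law of the stationary pipe model.

\section{Manifold dissipativity}\label{sec:dissip}

Friction vanishes whenever $v=0$, whatever the density. So the pointwise distance estimate of~\cite{Kar} has no analogue for $\MM$, and the dynamics must be used. The next lemma adapts two tools for linear waves to entropy solutions: a multiplier built from an antiderivative, as in~\cite{EK}, and sidewise energy estimates~\cite{DZ}. Throughout this section the initial state is arbitrary.

\begin{lemma}[observability]\label{lem:obs}
Let $e$ be a pipe and $E\subseteq(0,\ell_e)$ an open interval. There are $\tau\ge1$ and $b_0,C>0$ with the following property. Consider a trajectory, an interval $I=(t_0-\tau,t_0+\tau)\subseteq(0,T)$, and an affine function $\bar m(x)$ with $\max_e|\bar m|\le b\le b_0$. Put
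\[
\Omega^2:=\int_I\int_E(m-\bar m)^2+\mu(I\times G)+b^4 .
\]
Then there is $\hat\rho\in[\rho_-,\rho_+]$ such that $\bar\rho:=\hat\rho-(t-t_0)\bar m_x$, $\bar v:=\bar m/\bar\rho$ and $\bar U:=(\bar\rho,\bar v)$ satisfy
\[
\int_{t_0-1}^{t_0+1}\Big(\int_0^{\ell_e}|U-\bar U|^2\dd x+\avg{|U-\bar U|^2}_{x=0}+\avg{|U-\bar U|^2}_{x=\ell_e}\Big)\dd t\le C\Omega^2 .
\]
\end{lemma}
\begin{proof}
Fix a slightly larger rectangle $K'\supset K$ on which $H$ is still uniformly convex. The number $\tau$ is chosen in Step~2 in terms of $K'$ and the pipe. Then $b_0\le1$ is taken so small that $\bar U\in K'$. A tilde denotes the difference between a quantity at $U$ and at $\bar U$. We have
\begin{equation}\label{eq:diff}
\tilde\rho_t+\tilde m_x=0,\qquad \tilde v_t+\tilde h_x=O(\tilde m^2+b^2)-\mu_v,\qquad|\tilde v|\lesssim|\tilde m|+b|\tilde\rho| ,
\end{equation}
where we normalize $a_e=1$.

\emph{Step 1: the interval $E$.} Let $\theta$ be the multiple of $(\tau^2-(t-t_0)^2)_+^2$ with integral one, so that $\theta'^2\lesssim\theta$. Write $[g]:=\int\theta g\dd t$, and let $\chi(x)$ be the distance from $x$ to $\RR\setminus E$. Choose $\hat\rho:=\int\chi^2[\rho]/\int\chi^2$, which gives $\int\chi^2[\tilde\rho]=0$. Define
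\[
Y^2:=\iint\theta\chi^2|\tilde U|^2,\qquad
\Phi(t,x):=\int\theta(t')\int_{t'}^t\tilde m(t'',x)\dd t''\dd t',\qquad
\Psi(x):=\int_0^x\chi^2[\tilde\rho].
\]
Then $\Phi_t=\tilde m$ and $\Phi_x=[\tilde\rho]-\tilde\rho$, and $\norm{\Phi(t)}_{L^2(E)}\lesssim\Omega$ for $t\in I$. Integrating from the nearer end of $E$ shows $|\Psi|\lesssim\chi Y$. The test function $\varphi:=\theta(\chi^2\Phi-\Psi)$ is uniformly bounded, vanishes outside $I\times E$, and has $\varphi_x=\theta(2\chi\chi'\Phi-\chi^2\tilde\rho)$. Using it in the second equation of \eqref{eq:diff} gives
\[
\iint\theta\chi^2\tilde\rho\tilde h=\iint\Big(\theta'(\chi^2\Phi-\Psi)\tilde v+\theta\chi^2\tilde m\tilde v+2\theta\chi\chi'\Phi\tilde h\Big)+O\big(\Omega^2+b^2(\Omega+Y)\big).
\]
Add $\iint\theta\chi^2\tilde v\tilde m$ to both sides. By convexity, $\tilde\rho\tilde h+\tilde v\tilde m\ge c|\tilde U|^2$. The Cauchy--Schwarz inequality now yields $Y^2\lesssim(\Omega+bY)(\Omega+Y)$. For small $b_0$, this implies $Y\lesssim\Omega$.

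\emph{Step 2: the rest of the pipe.} Set $\varpi:=\rho v^2+p$ and
\[
\eta:=\tilde\rho\tilde v,\qquad
\psi:=\tilde\varpi-\bar\rho\tilde h-\bar v\tilde m=H(\bar U)-H(U)-\nabla H(U)\cdot(\bar U-U).
\]
The last equality holds because $\varpi-(\rho h+vm-H)$ is constant. In particular, $\psi$ is comparable to $|\tilde U|^2$. Combining \eqref{eq:entropy} for the entropies $m$, $v$ and $\rho$ gives
\[
\eta_t+\psi_x=R+\bar\rho\mu_v,\qquad R:=-\big(\gamma f(v)+\bar v_t+v\bar v_x\big)\tilde\rho ,
\]
up to the ends of the pipe, where the flux is $\avg\psi$. Choose $\Lambda$ with $|\eta|\le\Lambda\psi$ and $|R|\le\Lambda(\psi+b^4)$, and put $\tau:=3+\Lambda\ell_e$.

Let $k$ be a nonincreasing Lipschitz function that equals $1$ up to $\tau-2$ and $0$ from $\tau-1$ on. Let $\zeta$ increase from $0$ to $1$ on a compact subinterval of $E$ that ends at the midpoint of $E$. For
\[
\varphi:=\zeta(x)\,\mathrm e^{-(\Lambda+1)x}\,k(|t-t_0|+\Lambda x),
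\]
the terms with $k'$ have a sign, so that
\[
\eta\varphi_t+\psi\varphi_x+R\varphi\le-\psi\varphi+C\theta\chi^2\psi+Cb^4 .
\]
Hence $\iint\psi\varphi+\int\varphi\avg\psi_{x=\ell_e}\dd t\lesssim Y^2+\Omega^2\lesssim\Omega^2$. This is the claim to the right of the midpoint of $E$. The left part is symmetric.
\end{proof}

\begin{theorem}[manifold dissipativity]\label{thm:dissip}
There are $\tau,c>0$ such that every trajectory with $T\ge2\tau$ satisfies
\[
c\dist(U(t),\MM)^3\le D\big((t-\tau,t+\tau)\big)\qquad\text{for all }t\in[\tau,T-\tau].
\]
Consequently,
\[
\HH(U(T))-\HH(U(0))\le C_T-\frac c{2\tau}\int_\tau^{T-\tau}\dist(U,\MM)^3\dd t .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:obs} at time $t_0$ on every pipe, with $\bar m=0$ and $E=(0,\ell_e)$. Let $\tau$ and $\Omega$ be the largest values that occur. Since $h$ is continuous at the nodes, the boundary estimate gives $|\hat\rho_e-\hat\rho_{e'}|\lesssim\Omega$ for adjacent pipes, and hence on each component.

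On the pipe $e$, use the convex entropy $\eta=H(U)-P(\hat\rho_e)-P'(\hat\rho_e)(\rho-\hat\rho_e)$ with flux $(h-P'(\hat\rho_e))m$. Test with the piecewise linear function of time that has the values $0,1,0$ at $t_0-1$, $t_0$, $t_0+\kappa$. The lemma gives $\kappa^{-1}\int_{t_0}^{t_0+\kappa}\int_e\eta\lesssim\Omega^2$. Letting $\kappa\to0$ and using weak lower semicontinuity, we obtain
\[
\dist(U(t_0),\MM)^2\lesssim\Omega^2\lesssim D(I)^{2/3}+D(I).
\]
The distance is bounded, so the first claim follows. Integration and \eqref{eq:balance} give the second.
\end{proof}

\section{Long-time solutions with small inputs}\label{sec:long}

Put $\varepsilon:=1/T$. We need solutions of amplitude $\varepsilon$ up to time $1/\varepsilon$, which is the time scale on which shocks can form. The method is that of singular limits~\cite{KM}.

We work with $z=(h,m)$, in which the node conditions are linear. Let $U(z)$ be the inverse of $\nabla H$, let $A(z):=DU(z)$, and let $J:=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The matrix $A$ is symmetric and positive definite. To have smooth solutions, we first replace $f$ by $f_\kappa(v):=v\sqrt{v^2+\kappa^2}$ with $0<\kappa\le\varepsilon^2$:
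\begin{equation}\label{eq:reg}
A(z)z_t+Jz_x=-(0,\gamma f_\kappa(v)).
\end{equation}
One characteristic enters at each end of a pipe. The node conditions determine the entering components, because a nonzero entering wave carries energy into the pipes, whereas the homogeneous conditions conserve energy. So the classical theory~\cite{LY} applies. For a smooth input that vanishes near $t=0$, the rest state has a unique smooth continuation. It persists as long as it stays in a compact subset of the interior of $K$ and its $C^1$ norm stays bounded.

Consider a reference $\bar z=(\bar h,\bar m)$ on $[0,T]$ that is smooth on each pipe, satisfies the node conditions, and equals the initial rest state near $t=0$. Suppose that $(\bar h,0)$ stays in a fixed compact subset of the interior of $\nabla H(K)$. With $R:=A(\bar z)\bar z_t+J\bar z_x$ and some $\alpha\in\{\varepsilon,\varepsilon^2\}$, suppose also that
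\begin{equation}\label{eq:ref}
|\bar m|+|\bar z_t|\lesssim\varepsilon,\quad |R|\lesssim\varepsilon^2,\quad
|\partial_t^k\bar m|+|\partial_t^{k+1}\bar z|\lesssim\alpha,\quad|\partial_t^kR|\lesssim\varepsilon\alpha\quad(k=1,2).
\end{equation}
Let $z$ solve \eqref{eq:reg} with the initial state and the input of $\bar z$, and set $w:=z-\bar z$.

\begin{lemma}\label{lem:apriori}
Let $\varepsilon$ be small. On any interval $[0,t_1]\subseteq[0,T]$ on which $|w|\le\varepsilon^{1/2}$ and $|w_t|\le\varepsilon$, we have, uniformly in $\kappa$ and $t_1$,
\[
|w|\lesssim\varepsilon,\qquad|w_x|\lesssim|w_t|+\varepsilon^2,\qquad\norm{w_t}+\norm{w_{tt}}+\norm{w_{tx}}\lesssim\alpha .
\]
If $|w_t|\le\varepsilon/2$ on all these intervals, then $z$ exists on $[0,T]$. If this holds for all $\kappa$, then along a sequence $\kappa\to0$ it converges uniformly to a Lipschitz solution of \eqref{eq:ph} with values in $K$.
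\end{lemma}
\begin{proof}
With $A=A(z)$, the error satisfies
\begin{equation}\label{eq:error}
Aw_t+Jw_x=g:=-\big(A(z)-A(\bar z)\big)\bar z_t-R-(0,\gamma f_\kappa(v)).
\end{equation}
All its time derivatives satisfy the homogeneous node conditions, so $\int_G\partial_t^kw\cdot J\partial_t^kw_x=0$. Further, $|A_t|\lesssim\varepsilon$, and Young's inequality gives
\[
-f_\kappa(v)(m-\bar m)\le-\rho|v|^3+C\varepsilon(v^2+\varepsilon^2)\le C\varepsilon^3 .
\]
Hence $\frac{\mathrm d}{\mathrm dt}\int_Gw\cdot Aw\lesssim\varepsilon(\norm w^2+\varepsilon^2)$, and $\norm w\lesssim\varepsilon$ by Gronwall's lemma. Equation \eqref{eq:error} and $v^2\lesssim\varepsilon$ give $|w_x|\lesssim\varepsilon$. Thus $|w|+|v|\lesssim\varepsilon$ and $|g|\lesssim\varepsilon^2$, which proves the first two bounds.

Put $n:=\alpha+|w_t|+|w_{tt}|$. By \eqref{eq:ref} and $v=m/\rho(z)$, both $X=v$ and $X=A(z)-A(\bar z)$ satisfy $|X|+|X_t|\lesssim\varepsilon$ and $|X_t|+|X_{tt}|\lesssim n$. Also $|A_{tt}|\lesssim n$, $|f_\kappa'(v)|\lesssim\varepsilon$ and $|f_\kappa''|\lesssim1$. Differentiating \eqref{eq:error} therefore gives
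\[
|A\partial_t^{k+1}w+J\partial_t^kw_x|\lesssim\varepsilon n\qquad(k=1,2).
\]
The same energy estimate yields $\norm{w_t}+\norm{w_{tt}}\lesssim\alpha$, and the case $k=1$ then bounds $w_{tx}$. The last statements follow by continuation and the Arzel\`a--Ascoli theorem.
\end{proof}

To identify limits, we pass to the slow time $s=t/T$ and write, for any admissible trajectory,
\[
\rho_T(s):=\rho(sT),\qquad V_T(s):=Tv(sT),\qquad q_T(s):=\int_0^{sT}u\dd t .
\]
Test the equation for $v$ with an element of $\ZZ$ times a function of time. All terms containing $h$ vanish, and \eqref{eq:defect} gives a form of Kelvin's circulation theorem:
\begin{equation}\label{eq:circ}
\Pi V_T(s)=-\int_0^s\Pi(\gamma f(V_T))+O\big(T\mu([0,T]\times G)\big)
\end{equation}
for almost every $s$ and for $s=1$.

\begin{proposition}\label{prop:upper}
Let $(q,V)$ be an inertial motion with a regular path. For large $T$, the input $u(t)=\varepsilon q'(\varepsilon t)$ generates an admissible Lipschitz trajectory with $T^2\LL(U)=\EE(q,V)+O(\varepsilon)$.
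\end{proposition}
\begin{proof}
Take $\bar z:=(P'(\rho_q),\varepsilon j^{q'})$, evaluated at $s=\varepsilon t$. Then $U(\bar z)=(\rho_q+O(\varepsilon^2),O(\varepsilon))$ is smooth in $(\varepsilon,s,x)$. Since $\partial_s\rho_q+j^{q'}_x=0$, the residual $R$ is $\varepsilon^2$ times a smooth function of these variables. So \eqref{eq:ref} holds with $\alpha=\varepsilon^2$. Lemma~\ref{lem:apriori} and Sobolev's inequality give $|w_t|\lesssim\varepsilon^2$. We obtain a Lipschitz solution on $[0,T]$ with $|w|\lesssim\varepsilon$ and $|w_x|\lesssim\varepsilon^2$.

Thus $h$, and hence $\rho$, varies by $O(\varepsilon^2)$ on each component. By conservation of mass, $\rho_T=\rho_q+O(\varepsilon^2)$. The second component of $w$ is within $O(\varepsilon^2)$ of $\ZZ$, so $V_T=j^{q'}/\rho_q+\Pi V_T+O(\varepsilon)$. Now \eqref{eq:circ}, with $\mu=0$, and Gronwall's lemma give $V_T=V+O(\varepsilon)$ uniformly. Insert this into \eqref{eq:loss}.
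\end{proof}

\section{Manifold turnpikes and the minimal loss}\label{sec:main}

We first describe the limits of all trajectories with loss $O(T^{-2})$. Sound waves may survive in the limit, and their intensity is the function $S$ below. We use the elementary inequalities
\begin{gather}
|f(Y)-f(V)-f'(V)(Y-V)|\le(Y-V)^2,\label{eq:el1}\\
|Y|^3\ge|V|^3+3f(V)(Y-V)+c\big(|V|(Y-V)^2+|Y-V|^3\big).\label{eq:el2}
\end{gather}

\begin{proposition}\label{prop:limit}
Consider admissible trajectories with $T\to\infty$ and $T^2\LL(U)\to L<\infty$. Along a subsequence, $q_T\to q$ pointwise and $V_T\rightharpoonup V$ in $L^3$, where $(q,V)$ is a slow motion. Moreover, $(V_T-V)^2\rightharpoonup\varsigma$ in $L^{3/2}$. With $S:=\int_G\varsigma$ and $d:=\min_G|V_x|$, the circulation is absolutely continuous and
\begin{gather}
\Gamma(0)=0,\qquad\norm{\Gamma'+\Pi(\gamma f(V))}\le CS,\label{eq:relaxed}\\
\EE(q,V)+c\int_0^1\big(dS+S^{3/2}\big)\dd s\le L .\label{eq:lower}
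\end{gather}
The constants do not depend on $Q$. If $\Act(q,V)=L$, then $V_T\to V$ in $L^3$ and $T^2\mu([0,T]\times G)\to0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the slow motion.} By \eqref{eq:loss}, $V_T$ is bounded in $L^3$. This gives weak limits $V$, $\varsigma$ and $\bar f$ of $V_T$, $(V_T-V)^2$ and $f(V_T)$. By Theorem~\ref{thm:dissip} and \eqref{eq:loss}, $\dist(U(sT),\MM)\to0$ for each $s\in[0,1]$. For Lipschitz $\varphi(x)$ that is continuous at the nodes,
\begin{equation}\label{eq:mass}
\int_G\varphi\,(\rho_T(s)-\rho_0)=\int_0^s\!\int_G\varphi_x\rho_TV_T+\sum_{\nu\in\PP}\varphi(\nu)\,q_{T,\nu}(s).
\end{equation}
Choose $\varphi^\nu$ equal to one at $\nu$, zero at the other nodes, and with mean zero on each component. Then
\begin{equation}\label{eq:qT}
q_{T,\nu}(s)=-\int_0^s\!\int_G\varphi^\nu_x\rho_TV_T+O\big(\dist(U(sT),\MM)\big).
\end{equation}
The integral is bounded in $W^{1,3}(0,1)$. So a subsequence of $q_T$ converges pointwise to some $q\in W^{1,3}$. Its increments lie in $\UU$, and it is a path. The mean density is $\rho_{q_T}$, so $\rho_T\to\rho_q$ in every $L^k$ with $k<\infty$. Passing to the limit in \eqref{eq:mass} shows $\rho_qV\in\JJ(q')$.

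\emph{Step 2: circulation and cost.} The error in \eqref{eq:circ} is $O(1/T)$. Hence $\Gamma(s)=-\int_0^s\Pi(\gamma\bar f)$ and $\Pi V_T(1)\to\Gamma(1)$. By \eqref{eq:el1}, $|\bar f-f(V)|\le\varsigma$, which proves \eqref{eq:relaxed}.

At $s=1$, the functions $V_T$ are bounded in $L^2$ and $\rho_T\to\rho_Q$ in $L^2$. From $\frac12V_T^2\ge V_T\Gamma-\frac12\Gamma^2$ and $\rho_Q\Gamma(1)\in\ZZ$, we get $\liminf\int_G\rho_TV_T^2|_{s=1}\ge\int_G\rho_Q\Gamma(1)^2$. Together with \eqref{eq:loss} and \eqref{eq:el2}, this gives
\[
L\ge\EE(q,V)+c\iint|V|\varsigma+\limsup\Big(c\iint|V_T-V|^3+T^2\mu([0,T]\times G)\Big).
\]
The last assertion follows. Also $\int S^{3/2}\lesssim\iint\varsigma^{3/2}\le\liminf\iint|V_T-V|^3$.

\emph{Step 3: waves fill the whole pipe.} It remains to show $dS\lesssim\int_G|V|\varsigma$. Let $E$ be the first or last quarter of a pipe $e$, and let $\tilde\jmath(s,x)$ be smooth and affine in $x$. Apply Lemma~\ref{lem:obs} with $\bar m=\tilde\jmath(t_0/T,\cdot)/T$, so that $b=O(1/T)$. Multiply by $T\phi(t_0/T)$, where $0\le\phi\in C^1_c(0,1)$, and integrate over $t_0$. The terms with $\mu$ and $b^4$ tend to zero. With $j=\rho_qV$, we obtain
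\[
\int_0^1\phi\int_e\big(\rho_q^2\varsigma+(j-\tilde\jmath)^2\big)\lesssim\int_0^1\phi\int_E\big(\rho_q^2\varsigma+(j-\tilde\jmath)^2\big),
\]
with a constant independent of $\phi$ and $\tilde\jmath$. Since $j$ is affine in $x$, we may let $\tilde\jmath\to j$ in $L^2$. So $\int_e\varsigma\lesssim\int_E\varsigma$ for almost every $s$. On one of the two quarters, the affine function $V$ satisfies $|V|\ge d\ell_e/4$. This proves \eqref{eq:lower}.
\end{proof}

\begin{theorem}[manifold turnpike with sharp rate]\label{thm:turnpike}
Under Assumption~\ref{as}, problem \eqref{eq:ocp} has a solution for all large $T$, and
\[
0<\cst\le\liminf_{T\to\infty}T^2\LL_T\le\limsup_{T\to\infty}T^2\LL_T\le\cin<\infty .
\]
There are $c,C>0$ and $\sigma\in(0,\frac12)$ such that, for large $T$, every optimal trajectory satisfies $\dist(U(T),\MM)\le C/T$ and
\[
\int_\tau^{T-\tau}\dist(U,\MM)^3\dd t\le\frac C{T^2},\qquad\int_{\sigma T}^{(1-\sigma)T}\dist(U,\MM)\dd t\ge c .
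\]
\end{theorem}
\begin{proof}
Existence and the upper bound follow from Propositions~\ref{prop:exist} and~\ref{prop:upper} and Lemma~\ref{lem:slow}. The lower bound follows from \eqref{eq:lower}. The upper estimates for the distance follow from \eqref{eq:loss} and Theorem~\ref{thm:dissip}. Finally, \eqref{eq:qT} at $s=1$ gives $|Q|\lesssim\int_0^T\norm v\dd t+1/T$. By H\"older's inequality, the two end intervals of length $\sigma T$ contribute at most $C\sigma^{2/3}$. Choose $\sigma$ small.
\end{proof}

Thus the mean of $\dist(U,\MM)$ over $[0,T]$ has exact order $1/T$. The last inequality excludes any bound of the form $C(\mathrm e^{-ct}+\mathrm e^{-c(T-t)})$.

\begin{theorem}[validity of the stationary model]\label{thm:geodesic}
Under Assumption~\ref{as}, the following are equivalent:
\begin{enumerate}[(i)]
\item $\liminf_{T\to\infty}T^2\LL_T=\cst$;
\item the geodesic has no circulation, that is, $\Pi V^*=0$;
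\item $\cin=\cst$.
\end{enumerate}
They hold whenever $G$ has no cycle. If they hold, then $T^2\LL_T\to\cst$, and optimal trajectories satisfy
\[
q_T\to q^*\ \text{pointwise},\qquad V_T\to V^*\ \text{in }L^3,\qquad T^2\mu([0,T]\times G)\to0 .
\]
\end{theorem}
\begin{proof}
Assume (i), and apply Proposition~\ref{prop:limit} with $L=\cst$. By \eqref{eq:lower}, the limit is the geodesic and $S=0$. By \eqref{eq:relaxed} and Lemma~\ref{lem:slow}(i), $\Gamma'=0$, which gives (ii). If (ii) holds, the geodesic is inertial and $\EE(q^*,V^*)=\cst$, which gives (iii). If (iii) holds, then $T^2\LL_T\to\cst$ by Theorem~\ref{thm:turnpike}. The convergence statements follow from Proposition~\ref{prop:limit} and the uniqueness of the geodesic.
\end{proof}

When these conditions fail, sound waves can alter the circulation, by \eqref{eq:relaxed}. We now show that for small deliveries they cost more than they save. Put $F(\xi):=\int_G\gamma|j^\xi|^3\rho_0^{-2}$.

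\begin{theorem}[sharp constant on arbitrary networks]\label{thm:small}
Assume (A1) and (A2), and let $\rho_-<\rho_0<\rho_+$. Let $Q^0\in\UU$ satisfy $\sum_{\nu\in\PP\cap G_i}Q^0_\nu\ne0$ for every $i$. Then, for $Q=\delta Q^0$ and all sufficiently small $\delta>0$,
\[
\lim_{T\to\infty}T^2\LL_T=\cin,\qquad\text{and}\qquad\cin=F(Q)+O(\delta^4).
\]
\end{theorem}
\begin{proof}
Constants in this proof are independent of $\delta$. Apply Proposition~\ref{prop:limit} with $L=\liminf T^2\LL_T\le\cin$. For the first claim, it suffices to find an inertial motion of cost at most $L$.

\emph{Step 1: the path is almost straight.} The integrand of $\Act$ is $\lambda(q,q',\Gamma)$, where $\lambda(q,\xi,\Gamma):=\int_G\gamma\rho_q|j^\xi/\rho_q+\Gamma|^3$. It satisfies
\begin{equation}\label{eq:near}
|\lambda(q,\xi,\Gamma)-F(\xi)|\lesssim\delta(|\xi|+\delta)^3\qquad\text{if }|q|\lesssim\delta,\ \norm\Gamma\lesssim\delta^2 .
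\end{equation}
The straight path and Lemma~\ref{lem:slow}(ii) thus give $\cin\le F(Q)+C\delta^4$. By \eqref{eq:lower}, the integrals of $|V|^3$, $|q'|^3$ and $S^{3/2}$ are $O(\delta^3)$. So $|q|\lesssim\delta$, and $\norm\Gamma\lesssim\delta^2$ by \eqref{eq:relaxed}. Next, \eqref{eq:el2} implies
\begin{equation}\label{eq:jensen}
\int_B\big(F(\xi(s))-F(\bar\xi)\big)\dd s\ge c\int_B|\xi(s)-\bar\xi|^3\dd s
\end{equation}
whenever $\bar\xi$ is the mean of $\xi$ over a set $B$. Hence
\[
\cin\ge\Act(q,V)\ge F(Q)+c\int_0^1|q'-Q|^3-C\delta^4 .
\]
This proves the expansion of $\cin$, and also $\int|q'-Q|^3\lesssim\delta^4$.

\emph{Step 2: a modified path.} Recall that $V_x=-\partial_s\rho_q/\rho_q$. By the hypothesis on $Q^0$, there is $\theta>0$ such that $d\ge c\delta$ outside $B_1:=\{|q'-Q|>2\theta\delta\}$. The set $\{|q'-Q|>\theta\delta\}$ has measure $O(\delta)$. So we can choose $B_2\subseteq\{|q'-Q|\le\theta\delta\}$ with $|B_2|=|B_1|$. Define $\hat q$ by replacing $q'$ on $B:=B_1\cup B_2$ with its mean $\bar\xi$ over $B$; if $|B|=0$, let $\hat q=q$. This is a path, because $\UU$ is convex and $|\hat q|\lesssim\delta$. Put
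\[
X:=\int_B|q'-\bar\xi|^3,\qquad n:=|q'|+|\hat q'|+\delta .
\]
We have $|q'-\bar\xi|\ge\theta\delta/2$ either on all of $B_1$ or on all of $B_2$. So $\delta^3|B|\lesssim X$. Since $|q'|\lesssim\delta$ on $B_2$, also $|\bar\xi|^3|B|\lesssim X$. Therefore
\[
\int_Bn^k\lesssim\delta^{k-3}X,\qquad\int_0^1n^k\lesssim\delta^k\qquad(k=1,2,3).
\]

\emph{Step 3: comparison.} Let $(\hat q,\hat V)$ be the inertial motion over $\hat q$, with circulation $\hat\Gamma=O(\delta^2)$. We have $|\hat q-q|\lesssim X/\delta^2$, and \eqref{eq:relaxed} gives
\[
\norm{(\hat\Gamma-\Gamma)'}\lesssim n\norm{\hat\Gamma-\Gamma}+n^2|\hat q-q|+n^2\mathbf 1_B+S .
\]
So $\norm{\hat\Gamma-\Gamma}\lesssim X/\delta+\int S$. On $B$, the action changes by at most $-cX+C\delta X$, by \eqref{eq:near} and \eqref{eq:jensen}. Outside $B$, its integrand changes by $O(n^3|\hat q-q|+n^2\norm{\hat\Gamma-\Gamma})$. The terminal term changes by $O(\delta^2\norm{\hat\Gamma(1)-\Gamma(1)})$. Altogether,
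\[
\EE(\hat q,\hat V)-\EE(q,V)\le-cX+C\delta X+C\delta^2\int_0^1S .
\]
Let $c_0$ be the constant in \eqref{eq:lower}. For small $\delta$, we have $C\delta^2S\le c_0dS$ outside $B_1$. On $B_1$, Young's inequality gives $C\delta^2S\le c_0S^{3/2}+C'\delta^6$, and $\delta^6|B_1|\lesssim\delta^3X$. So for small $\delta$,
\[
\cin\le\EE(\hat q,\hat V)\le\EE(q,V)+c_0\int_0^1(dS+S^{3/2})\le L.\qedhere
\]
\end{proof}

\begin{remark}
Our lower bounds hold for all trajectories, and our upper bounds come from Lipschitz solutions. The bounds and limits for $T^2\LL_T$ therefore also hold for the infimum over any class in between, such as entropy solutions of bounded variation. Relaxed node values are needed only for Proposition~\ref{prop:exist}.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[filling through one port]
Let $G$ be connected with a single port, and put $c_G:=\min_{j\in\JJ(1)}\int_G\gamma|j|^3$. The Finsler norm is $c_G^{1/3}\rho_q^{-2/3}|\xi|$. So $\rho_{q^*}^{1/3}$ is affine in time, and
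\[
\cst=27\,c_G\,|G|^3\,\big|\rho_Q^{1/3}-\rho_0^{1/3}\big|^3 .
\]
For one pipe that is closed at its far end, Theorem~\ref{thm:geodesic} gives
\[
\LL_T\sim\tfrac{27}4\,\gamma a\ell^4\,\big|\rho_Q^{1/3}-\rho_0^{1/3}\big|^3\,T^{-2}.
\]

Now let $G$ have a cycle. The geodesic has no circulation exactly when $j^1$ attains $c_G$, that is, when $\Pi(\gamma f(j^1))=0$. As $j^1$ does not depend on $\gamma$, this is a linear condition on $(\gamma_e)$. Suppose it held for all $\gamma$. Then $\int_ef(j^1)=0$ on every pipe that lies on a cycle, so gas would enter each such pipe from both ends. Take a maximal connected union of such pipes. It has at least two nodes and is fed at only one, since all other attached pipes lead to parts without a port. At any other of its nodes, every pipe would carry gas away, contradicting $N_\nu j^1=0$. Hence $\liminf T^2\LL_T>\cst$ for all $\gamma$ outside a proper linear subspace.
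\end{example}

Our second example shows that $\cin$ is not always the limit. Let $G=\RR/4\mathbb Z$, with ports at $0,1,2$ and pipes $e_1=(0,1)$, $e_2=(1,2)$, $e_3=(2,4)$ of cross section one. Let $p(\rho)=\rho$, $P'(\rho)=\log\rho$ and $\rho_0=1$. Set
\begin{equation}\label{eq:ring}
\xi_0:=(3,-2,-1),\qquad\UU:=\RR\xi_0,\qquad Q:=\delta\xi_0,\qquad\gamma:=(1,\Lambda/\delta,1).
\end{equation}
Then $\rho_q=1$, the circulation is a scalar, and $\Pi$ is the mean over $G$. The flux $j:=j^{\xi_0}$ has the values $2,0,-1$ on the three pipes.

\begin{theorem}[optimal flows can oscillate]\label{thm:sound}
There are $\Lambda,\delta>0$ for which the ring \eqref{eq:ring} satisfies
\[
\cst<\liminf_{T\to\infty}T^2\LL_T\le\limsup_{T\to\infty}T^2\LL_T<\cin .
\]
For optimal trajectories, $V_T$ converges strongly in $L^2$ along no sequence $T\to\infty$.
\end{theorem}
\begin{proof}
\emph{Step 1: a wave with nonzero mean friction.} Extend $\sin(\omega(2-x))/(2\sin2\omega)$ periodically from $(0,4)$ to a function $\mathsf g_\omega$, and let
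\[
M_\omega(x):=3\mathsf g_\omega(x)-2\mathsf g_\omega(x-1)-\mathsf g_\omega(x-2).
\]
On each pipe, $M_\omega''=-\omega^2M_\omega$. At the nodes, $M_\omega'$ is continuous and $M_\omega$ jumps by $\xi_0$. Also $\Pi M_\omega=0$. On $e_2$, Taylor expansion gives $M_\omega=\frac14\omega^2(5-3x)+O(\omega^4)$. Since $\int_1^2f(5-3x)\dd x=\frac79$, we can fix a small $\omega>0$, with $\omega/\pi$ irrational, such that $\int_{e_2}|M_\omega|M_{2\omega}>0$. Put
\[
W(\theta,x):=M_\omega(x)\cos\theta+c_1M_{2\omega}(x)\cos2\theta ,
\]
and write $\avg\cdot_\theta$ for the mean over $\theta$. The integral $\int_{e_2}\avg{f(W)}_\theta$ vanishes at $c_1=0$, where its derivative in $c_1$ is $\frac4{3\pi}\int_{e_2}|M_\omega|M_{2\omega}$. We fix $c_1>0$ for which it is positive.

\emph{Step 2: an upper bound with waves.} Take a regular path with $q'=\lambda(s)\xi_0$, and an amplitude $b\in C_c^\infty(0,1)$. Let
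\[
\hat V:=\lambda j+\hat\Gamma+bW,\qquad\hat\Gamma'=-\Pi\big(\gamma\avg{f(\hat V)}_\theta\big),\qquad\hat\Gamma(0)=0 .
\]
We claim that
\begin{equation}\label{eq:wave}
\limsup_{T\to\infty}T^2\LL_T\le\EE_b:=\int_0^1\!\int_G\gamma\avg{|\hat V|^3}_\theta\dd s+2\hat\Gamma(1)^2 .
\end{equation}
The argument follows Schochet's averaging method~\cite{Sch}. Use the reference
\[
\bar z:=\big(-\Phi_x,\ \varepsilon\lambda(\varepsilon t)j+\Phi_t\big),\qquad
\Phi:=\varepsilon b(\varepsilon t)\Big(M_\omega\frac{\sin\omega t}\omega+c_1M_{2\omega}\frac{\sin2\omega t}{2\omega}\Big).
\]
Its input is admissible. Since $A(0)=\mathrm{Id}$, it satisfies \eqref{eq:ref} with $\alpha=\varepsilon$. Work on an interval as in Lemma~\ref{lem:apriori}. There $w$ is continuous on the ring, and we split it into its spatial mean $\varepsilon Y(t)$ and a remainder $w^\perp$. Then $Y=O(1)$, and the mean of \eqref{eq:error} gives $Y_t=O(\varepsilon)$. Taylor expansion shows
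\[
g=\varepsilon^2\mathfrak g(\varepsilon t,\omega t,Y)+O(\varepsilon|w^\perp|+\varepsilon^3),
\]
where $\mathfrak g(s,\theta,Y)\in L^2(G)$ is locally Lipschitz, $2\pi$-periodic in $\theta$, and independent of $\varepsilon$ and $\kappa$.

Let $\mathsf P_n$ project onto the spatial Fourier modes $0<|k|\le n$. On its range, $J\partial_x$ has the eigenvalues $\pm\mathrm i\pi k/2\notin\mathrm i\omega\mathbb Z$. So the equation $\omega\mathfrak k_\theta+J\mathfrak k_x=\mathsf P_n\mathfrak g$ has a unique $2\pi$-periodic solution $\mathfrak k$ in that range, and it is locally Lipschitz. The function $Z:=w^\perp-\varepsilon^2\mathfrak k(\varepsilon t,\omega t,Y)$ has mean zero and satisfies, in $L^2$,
\[
AZ_t+JZ_x=\varepsilon^2(\mathrm{Id}-\mathsf P_n)\mathfrak g-\varepsilon Y_t+O(\varepsilon\norm Z)+O_n(\varepsilon^3).
\]
When we multiply by $Z$ and integrate, spatial constants drop out. The values of $\mathfrak g$ that occur lie in a compact subset of $L^2$, so their modes $|k|>n$ have norm at most $r_n$, with $r_n\to0$. Gronwall's lemma gives $\norm{w^\perp}\le Cr_n\varepsilon+C_n\varepsilon^2$. As $n$ is arbitrary, $\norm{w^\perp}=o(\varepsilon)$, uniformly in time and in $\kappa$.

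Extend $w$ by zero to negative times. Interpolation in time with $\norm{w_{tt}}\lesssim\varepsilon$ gives $\norm{w_t}=o(\varepsilon)$. Interpolation in space with $\norm{w_{tx}}\lesssim\varepsilon$ then gives $|w_t|=o(\varepsilon)$. So Lemma~\ref{lem:apriori} yields an admissible Lipschitz trajectory. Its velocity $V_T$ is bounded, and
\[
V_T(s)=\lambda j+bW(\omega Ts,\cdot)+\Pi V_T+o(1)\quad\text{in }L^2(G),\text{ uniformly in }s.
\]
By \eqref{eq:circ} and periodic averaging, $\Pi V_T\to\hat\Gamma$ uniformly. Finally, $\rho(T)$ has mean one, so $\norm{\rho(T)-1}\lesssim\norm{w^\perp}+\varepsilon^2=o(\varepsilon)$. Now \eqref{eq:loss} gives \eqref{eq:wave}.

\emph{Step 3: the wave saves energy.} Fix $\Lambda$ and $\beta\in C_c^\infty(0,1)$, put $b:=\delta^2\beta$, and let $\delta\to0$. Consider regular paths whose inertial cost satisfies $\EE_0\le\cin+\delta^4$. All estimates below are uniform over these paths.

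The straight path gives $\cin\le10\delta^3+O(\delta^4)$. The cost on $e_1$ and $e_3$ then gives $\int|\lambda|^3\lesssim\delta^3$. By monotonicity of $f$ and $j|_{e_2}=0$, we have $|\Gamma|\lesssim\int\lambda^2\lesssim\delta^2$. Hence $\EE_0=10\int|\lambda|^3+O(\delta^4)$. Since $\int\lambda=\delta$, inequality \eqref{eq:el2} gives $\lambda/\delta\to1$ in $L^3$. It follows that both $\Gamma$ and $\hat\Gamma$ equal $-\frac12\delta^2s+o(\delta^2)$. Define
\begin{align*}
\Delta_2(s)&:=\int_{e_2}\avg{f(-\tfrac s2+\beta(s)W)}_\theta\dd x-f(-\tfrac s2),\\
\Delta_3(s)&:=\int_{e_2}\avg{|-\tfrac s2+\beta(s)W|^3}_\theta\dd x-(\tfrac s2)^3 .
\end{align*}
On $e_1$ and $e_3$, the wave changes the mean friction by $O(\delta^4)$, by \eqref{eq:el1}. The Lipschitz constant of the circulation equation has integral $O(\delta)$. Therefore
\[
(\hat\Gamma-\Gamma)(s)=-\frac\Lambda4\delta^3\int_0^s\Delta_2+o(\delta^3).
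\]
This shift changes the cost by
\[
6\delta^2\int_0^1(\hat\Gamma-\Gamma)\dd s-2\delta^2(\hat\Gamma-\Gamma)(1)+o(\delta^5).
\]
The wave itself adds $\Lambda\delta^5\int\Delta_3+o(\delta^5)$ on $e_2$. As $\avg W_\theta=0$, it adds at most $C_0\delta^5$ on $e_1$ and $e_3$, with $C_0$ independent of $\Lambda$. In total,
\[
\delta^{-5}(\EE_b-\EE_0)\le\Lambda\int_0^1\Big(\Delta_3-\big(1-\tfrac32s\big)\Delta_2\Big)\dd s+C_0+o(1).
\]
At $s=0$ and amplitude $\beta_0>0$, the integrand equals $\beta_0^3\int_{e_2}\avg{|W|^3}_\theta-\beta_0^2\int_{e_2}\avg{f(W)}_\theta$. By Step~1, this is negative for small $\beta_0$. The integrand vanishes where $\beta=0$. So the integral is negative for a smooth approximation $\beta$ of $\beta_0\mathbf 1_{(0,s_0)}$ with $s_0$ small. Choosing $\Lambda$ large and then $\delta$ small, we get $\EE_b\le\EE_0-\delta^5$. By \eqref{eq:wave} and Lemma~\ref{lem:slow}(ii), $\limsup T^2\LL_T\le\cin-\delta^5$.

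In particular $\cin\ne\cst$, so $\liminf T^2\LL_T>\cst$ by Theorem~\ref{thm:geodesic}. If $V_T$ converged strongly along a sequence, Proposition~\ref{prop:limit} would give $S=0$. The limit would be an inertial motion of cost less than $\cin$, which is impossible.
\end{proof}

\section{Conclusion}

For subsonic gas networks started at rest, the minimal energy problem is solvable on long horizons in the class of Definition~\ref{def:traj}, and its turnpike is the manifold of rest states. The loss has order $T^{-2}$ and the mean distance to the manifold has order $T^{-1}$. The stationary model gives the sharp constant on networks without cycles. For small deliveries that change the mass in each component, the inertial model gives it on all networks.

Theorem~\ref{thm:sound} shows that a formula for all data would have to account for sound waves, and we do not know whether the limit always exists. We have also not treated an exactly prescribed final state. For initial states that are not at rest, Theorem~\ref{thm:dissip} gives the turnpike property whenever the optimal supply stays bounded, but we have not constructed competitors from such states.

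\end{document}
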